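# How Random Must a Task Ordering Be? Independence Thresholds for Continual Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random task orderings prevent catastrophic forgetting in continual linear models. After $k$ independently sampled, jointly realizable tasks, forgetting is $\tilde O(1/k)$ in every dimension, for both regression and classification. We determine how much independence this protection requires, by studying orderings in which only every $r$ of the $k$ tasks are independent. For regression, the worst-case forgetting is, up to constant factors,
$$\min\{1,\ 1/k+2^{-\Theta(r)}\log k\}.$$
Catastrophic forgetting therefore disappears at $r=\Theta(\log\log k)$, a threshold we locate within a factor of two, and the optimal $1/k$ rate appears at $r=\Theta(\log k)$. The upper bound follows from an instance-wise comparison with fully independent sampling, which also covers the Kaczmarz method and least squares SGD. Classification behaves very differently: its worst-case forgetting vanishes if and only if $r=(1-o(1))k$. Two settings with nearly identical i.i.d. rates thus differ doubly exponentially in the independence they need.

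## 1 Introduction

A continual learner adapts one model to a stream of tasks and has no access to the tasks it has left behind. Its loss on those tasks may grow as it adapts, and the forgetting is called *catastrophic* when it does not vanish on long streams. Even for linear models with a common solution to all tasks, an adversarial ordering can cause catastrophic forgetting (Evron et al., 2022).

Randomness removes this danger. Evron et al. (2025) interpreted the fitting of an entire task as one step of stochastic gradient descent (SGD). They deduced a dimension-free $O(k^{-1/4})$ forgetting rate under random orderings, for regression and classification alike. Later work improved the rate (Attia et al., 2025; Dereziński and Dong, 2026a). For i.i.d. orderings it is now known to be $\Theta(1/k)$ in regression and $\tilde O(1/k)$ in classification (Dereziński and Dong, 2026b; Schliserman and Koren, 2026).

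These analyses need full independence or exchangeability, because the current model depends on the whole history. Yet a stream produced by a scheduler, a seeded generator or a hidden environment state can look random on any few positions while being predictable from its past. We therefore ask: *How random must an ordering be to prevent catastrophic forgetting?*

We measure randomness by $r$-wise independence. At $r=1$, this includes any cyclic ordering started at a random phase. At $r=k$, it is i.i.d. sampling. For every $r$ in between, the first $r$ tasks may determine all later ones.

For regression, we approximate the final model by a sum of terms that each involve few tasks. The approximation has degree $\log(1/\varepsilon)+\log\log k+O(1)$ at squared error $\varepsilon$. We then show that the $\log\log k$ term reflects a real transition, below which constant forgetting is possible. For classification, almost complete independence is necessary.

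**Summary of Contributions.**

- We prove that, on every regression instance, an $r$-wise independent ordering forgets at most twice as much as an i.i.d. ordering, up to an additive $O(2^{-r/2}\log k)$. The bound does not depend on the dimension, the ranks or the number of tasks.
- We construct $r$-wise independent orderings with forgetting $\Omega(\min\{1,2^{-r}\log k\}^2)$. The threshold for catastrophic forgetting thus lies between $\log\log k$ and $(2+o(1))\log\log k$.
- We prove that classification avoids catastrophic forgetting in the worst case exactly when $r/k\to1$. Hence the robustness of regression cannot be derived from the convexity and smoothness that the two settings share.

## 2 Main Setting: Continual Linear Regression under Limited Independence

**Notation.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean or spectral, $X^+$ is the pseudo-inverse, and logarithms are in base 2.

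There are $T$ tasks $(X_m,y_m)$, with $X_m\in\mathbb R^{n_m\times d}$ and losses $\mathcal L_m(w)=\frac12\|X_mw-y_m\|^2$. An ordering is a random sequence $\tau=(\tau_1,\dots,\tau_k)\in[T]^k$. Throughout, $k\ge4$ and $1\le r\le k$.

**Definition 1 ($r$-Wise Independent Ordering).** An ordering is *$r$-wise independent* if any $r$ of its entries are independent and uniform on $[T]$.

> **Scheme 1: Continual Linear Regression.** Set $w_0=0$. For $t=1,\dots,k$, obtain $w_t$ by running gradient descent on $\mathcal L_{\tau_t}$ to convergence, starting from $w_{t-1}$.

**Assumption 2 (Joint Realizability).** Some $w$ satisfies $X_mw=y_m$ for all $m$. We denote the solution of minimum norm by $w_\star$, and set $R=\max_m\|X_m\|$.

**Definition 3 (Forgetting and Training Loss).**
$$F_\tau(k)=\frac1k\sum_{t=1}^k\mathcal L_{\tau_t}(w_k),\qquad \mathcal L(w)=\frac1T\sum_{m=1}^T\mathcal L_m(w).$$
The worst-case forgetting $\mathcal F_{\rm reg}(k,r)$ is the supremum of $\mathbb EF_\tau(k)/(\|w_\star\|^2R^2)$ over all $T$ and $d$, all realizable collections with $w_\star\ne0$, and all $r$-wise independent orderings.

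We use the following known rates as black boxes.

**Fact 4 (Rates for I.I.D. Orderings).** There is an absolute constant $C_0$ such that the following hold under an i.i.d. ordering.

1. For Scheme 1, both $\mathbb E\mathcal L(w_k)$ and $\mathbb EF_\tau(k)$ are at most $C_0\|w_\star\|^2R^2/k$.
2. For successive projections onto closed convex sets $\mathcal C_{\tau_t}$ with a common point $w_\star$,
$$\mathbb E\,\frac1{2k}\sum_{t=1}^k{\rm dist}^2(w_k,\mathcal C_{\tau_t})\le \frac{C_0\|w_0-w_\star\|^2\log^3k}{k}.$$

The underlying loss bounds are due to Dereziński and Dong (2026b) and Schliserman and Koren (2026). They pass to forgetting by Lemma B.1 and the stability lemma in App. F of Evron et al. (2025).

## 3 Reductions: From Tasks to Projections and from Trajectories to Tasks

### 3.1 Revisit: Continual Regression and Products of Projections

**Reduction 1 (Continual Regression $\Leftrightarrow$ Projections; Evron et al., 2022).** Scheme 1 coincides with the block Kaczmarz method. Its errors $z_t=w_t-w_\star$ satisfy
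$$z_t=P_{\tau_t}z_{t-1},\qquad P_m=I-X_m^+X_m.$$
Conversely, given orthogonal projections $P_m$ and a unit vector $z_0$, set $X_m=I-P_m$ and $y_m=-X_mz_0$. These tasks are realizable, with $R\le1$ and $\|w_\star\|\le1$. The vectors $z_t=w_t+z_0$ follow the same recursion, and $\mathcal L_m(w_t)=\frac12\|(I-P_m)z_t\|^2$.

Since projections do not increase norms, $\mathcal F_{\rm reg}\le\frac12$.

### 3.2 Prescribing Many Trajectories at Once

A lower bound for a random ordering needs one task collection that is bad for many sequences simultaneously. We will design the trajectories first and derive the tasks from them.

**Reduction 2 (Trajectories $\Rightarrow$ Projections).** Let $\mathcal G\subseteq[T]^k$. Suppose each $\sigma\in\mathcal G$ has vectors $z^\sigma_0,\dots,z^\sigma_k$ such that
$$\langle z^\sigma_{t-1}-z^\sigma_t,\ z^{\sigma'}_{t'}\rangle=0\quad\text{whenever }\sigma_t=\sigma'_{t'}.\tag{1}$$
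Let $P_m$ project onto ${\rm span}\{z^\sigma_t:\sigma\in\mathcal G,\ \sigma_t=m\}$. Then, for every $z_0$ and every $\sigma\in\mathcal G$,
$$\|P_{\sigma_k}\cdots P_{\sigma_1}z_0-z^\sigma_k\|\le\|z_0-z_0^\sigma\|.$$

Indeed, (1) gives $P_{\sigma_t}z^\sigma_{t-1}=z^\sigma_t$, and projections are non-expansive. The prescribed starting points may depend on $\sigma$, provided they are all close to one common point.

## 4 Rates for Continual Linear Regression and Kaczmarz under Limited Independence

Table 1 compares our bounds with earlier ones. The classification column is discussed in Section 6.

**Table 1: Dimension-Free Forgetting Rates.** Constants and the factor $\|w_\star\|^2R^2$ are omitted.

| Paper | Ordering | Bound | Regression | Classification |
|---|---|---|---|---|
| Evron et al. (2025) | i.i.d. | Upper | $k^{-1/4}$ | $k^{-1/4}$ |
| Attia et al. (2025) | i.i.d. | Upper | $k^{-1/2}$ | $k^{-1/2}$ |
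| Dereziński and Dong (2026b) | i.i.d. | Upper | $1/k$ | – |
| Schliserman and Koren (2026) | i.i.d. | Upper | $1/k$ | ${\rm polylog}(k)/k$ |
| **This paper** | $r$-wise | Upper | $1/k+2^{-r/2}\log k$ | $1-r/k+(\log^3k)/k$ |
| **This paper** | $r$-wise | Lower | $1/k+\min\{1,2^{-r}\log k\}^2$ | $(1-r/k)^2$, for $r\le k-4$ |

### 4.1 A Universal $O(1/k+2^{-r/2}\log k)$ Rate

**Theorem 5 (Upper Bound for Regression).** For every realizable collection and every $r$-wise independent ordering,
$$\mathbb E\mathcal L(w_k),\ \ \mathbb EF_\tau(k)\ \le\ \Big(\frac{2C_0}k+\frac{72\log k}{2^{r/2}}\Big)\|w_\star\|^2R^2.$$

This follows from the comparison theorem of Section 5. The proof is in App. B.

### 4.2 Catastrophic Forgetting Below $\log\log k$

**Theorem 6 (Lower Bound for Regression).** There is an absolute constant $c>0$ with the following property. For all $k$ and $r$, some realizable collection with $R,\|w_\star\|\le1$ and some $r$-wise independent ordering satisfy
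$$\mathbb E\mathcal L(w_k),\ \ \mathbb EF_\tau(k)\ \ge\ c\Big(\frac1k+\min\Big\{1,\frac{\log k}{2^r}\Big\}^2\Big).$$
If $r\le\log\log k-6$, both expectations can be made at least $1/65$.

**Proof Idea.** We use an ordering for which, with probability at least $1/2$, any $r+2$ of the tasks that occur identify the sequence. The goal is to move the error into a coordinate reserved for that sequence. The last task can then turn it in a direction that every other task penalizes.

The error travels through coordinates indexed by lists of $1,2,\dots,r+1$ tasks. Moving it directly from one level to the next loses a constant fraction of its norm. The loss is far smaller if the receiving coordinate already holds almost the value it is about to be given. We therefore fill each receiving coordinate shortly before its task arrives and empty it afterwards.

This filling and emptying must itself pass through the next level. Carrying a total squared amplitude $\Phi$ through one level at small loss requires carrying roughly $\Phi^2$ through the next. The top level can handle about $\sqrt k$, so about $\log\log k$ levels are affordable. Finally, the amounts that must be in place at time zero are small, and Reduction 2 lets us omit them. The full proof is in App. D.

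### 4.3 The Two Thresholds

Combining Theorems 5 and 6 gives the following.

**Corollary 7.** For absolute constants $c,C>0$,
$$c\min\Big\{1,\frac1k+\frac{\log k}{4^{r}}\Big\}\le\mathcal F_{\rm reg}(k,r)\le C\min\Big\{1,\frac1k+\frac{\log k}{2^{r/2}}\Big\}.$$
Moreover, for $r=r(k)$ and $k\to\infty$:

1. Worst-case forgetting stays bounded away from zero if $r\le\log\log k+O(1)$. It vanishes if $r-2\log\log k\to\infty$.
2. The rate $O(1/k)$ holds if $r\ge2\log(k\log k)$. It requires $r\ge\frac12\log k+\log\log k-O(1)$.

## 5 Last-Iterate SGD Bounds Without Full Independence

This section is self-contained. It allows arbitrary marginal distributions and updates that need not be projections.

**Setup 1.** The variables $\tau_1,\dots,\tau_k$ take values in a finite set, and any $r$ of them are independent. Each symmetric matrix $A_t$ is a function of $\tau_t$, with $0\preceq A_t\preceq I$. Starting from a fixed unit vector $z_0$, let
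$$z_t=(I-A_t)z_{t-1}.$$
We write $\mathbb E_\otimes$ for expectation under the product law with the same marginals, and set $M_t=\mathbb EA_t$.

A function of $\tau$ has *degree* at most $n$ if it is a sum of functions that each depend on at most $n$ entries. The expectations $\mathbb E$ and $\mathbb E_\otimes$ agree on functions of degree at most $r$.

**Theorem 8 (Comparison with Independent Sampling).** In Setup 1, let $B(\tau)$ be a matrix of degree at most one with $0\preceq B(\tau)\preceq I$ for all $\tau$. Then
$$\Big(\sqrt{\mathbb E\,z_k^\top Bz_k}-\sqrt{\mathbb E_\otimes z_k^\top Bz_k}\Big)^2\le\frac{72\log k}{2^{r/2}}.$$

Setup 1 includes SGD on a finite collection of realizable, $\beta$-smooth least squares losses, with any deterministic step sizes in $(0,1/\beta]$. For a fixed step size $\eta$ and identical marginals, the i.i.d. rate of Dereziński and Dong (2026b) therefore extends to an expected loss of
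$$O\Big(\frac{\|w_0-w_\star\|^2}{\eta}\Big(\frac1k+\frac{\log k}{2^{r/2}}\Big)\Big).$$

**Analysis Overview.** Fix $n\ge1$ and damping factors $\gamma_0,\dots,\gamma_{n-1}\in(0,1]$. Set $u^0_0=z_0$, $u_0^j=0$ for $j\ge1$, and $\xi^0_t=0$. For $0\le j<n$, define
$$u^j_t=(I-\gamma_jM_t)u^j_{t-1}+\xi^j_t,\qquad \xi^{j+1}_t=\gamma_j(M_t-A_t)u^j_{t-1}.\tag{2}$$
Each level follows the mean dynamics and passes its fluctuations to the next level. By induction, $u^j_t$ has degree at most $j$. Put
$$p_t=\sum_{j<n}u^j_t,\qquad q_t=\sum_{j<n}(1-\gamma_j)u^j_t.$$

The first lemma bounds the distance from $z_k$ to $p_k$ using only low-degree quantities. It holds for every sequence.

**Lemma 9 (Pointwise Approximation).**
$$\|z_k-p_k\|\le\Big(\sum_{t=1}^kq_{t-1}^\top A_tq_{t-1}\Big)^{1/2}+\Big(k\sum_{t=1}^k\|\xi_t^n\|^2\Big)^{1/2}.$$

The second lemma evaluates these quantities under full independence.

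**Lemma 10 (Energy of the Levels).** Let $f_0=1$ and $f_j=\sum_t\mathbb E_\otimes\|\xi^j_t\|^2$ for $j\ge1$. Then
$$f_{j+1}\le\frac{\gamma_j}2f_j,\qquad \sum_{t=1}^k\mathbb E_\otimes\, q_{t-1}^\top A_tq_{t-1}\le\sum_{j<n}\frac{(1-\gamma_j)^2}{\gamma_j}f_j.$$

When all $\gamma_j=1$, (2) is the classical expansion of Aguech et al. (2000), also used by Bach and Moulines (2013). It needs about $\log k$ levels to cancel the factor $k$ in Lemma 9. Smaller damping factors make the energy decay faster, and they contribute only to the first term of Lemma 9, which has no factor $k$. Squaring the damping factor from one level to the next reduces the number of additional levels to $\log\log k$. All proofs are in App. B.

## 6 Extensions: Continual Linear Classification

Now let each task be a dataset $S_m$ of examples $(x,y)$ with $y\in\{\pm1\}$, and let $R$ be the largest norm of any $x$. Assume that the sets
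$$\mathcal C_m=\{w:\ y\,w^\top x\ge1\ \text{ for all }(x,y)\in S_m\}$$
intersect, and let $w_\star$ be their common point of minimum norm. Evron et al. (2023) showed that weakly regularized continual classification follows, in direction, the next scheme.

> **Scheme 2: Continual Linear Classification.** Set $w_0=0$. For $t=1,\dots,k$, let $w_t$ be the projection of $w_{t-1}$ onto $\mathcal C_{\tau_t}$.

We use the squared hinge loss
$$\mathcal L_m(w)=\tfrac12\max_{(x,y)\in S_m}(1-y\,w^\top x)_+^2\ \le\ \tfrac{R^2}2{\rm dist}^2(w,\mathcal C_m),$$
and define $F_\tau(k)$ and $\mathcal F_{\rm cls}(k,r)$ as in Definition 3.

**Theorem 11 (Classification Needs Almost Full Independence).** For absolute constants $c,C>0$,
$$c\Big(1-\frac rk\Big)^2\le\mathcal F_{\rm cls}(k,r)\le C\Big(1-\frac rk+\frac{\log^3k}k\Big),$$
where the lower bound assumes $r\le k-4$. In particular, $\mathcal F_{\rm cls}(k,r(k))\to0$ if and only if $r(k)/k\to1$.

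**Proof Idea.** In the lower bound, each task leaves a small mark on its own coordinate. For each possible sequence, we add to its last task one inequality that becomes active only when nearly all the marks of that sequence are present. Inactive inequalities have no effect, so a task can test for many sequences at no cost. An equality constraint cannot remain inactive in this way, which is where regression differs.

For the upper bound, we delete $k-r$ consecutive steps during which the model moves little. What remains is an i.i.d. run. Both proofs are in App. E.

When $k-r\ge17\sqrt k+2$, the construction causes actual misclassification. In expectation, a constant fraction of the earlier tasks contain an example that $w_k$ labels incorrectly.

## 7 Discussion

**What a Random Ordering Provides.** In regression, the model is close to a sum of interactions among few tasks. Only the joint law of those few tasks matters, even if the rest of the stream is predictable. Classification models can respond to dependencies that involve most of the stream. Both schemes are SGD on convex, $1$-smooth, realizable objectives (Evron et al., 2025). Theorem 11 therefore shows that these properties alone cannot yield Theorem 5.

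**Connections to the Kaczmarz Method.** Suppose $T$ is a power of two. Evaluate a random polynomial of degree less than $r$ at $k$ distinct points of a binary field of size at least $\max\{k,T\}$, and keep $\log T$ bits of each value. This gives an $r$-wise independent ordering. By Theorem 5, block Kaczmarz attains its optimal last-iterate rate using $O(\log k\cdot\log(kT))$ random bits, with a sampler that never inspects the data.

**Other Continual Schemes.** In realizable regression, fitting a task with an $\ell_2$ penalty on the update also multiplies the error by a positive semidefinite contraction. So does taking finitely many gradient steps of size at most $1/R^2$. Theorem 8 thus applies to such schemes, including time-varying regularization as in Levinstein et al. (2025).

**Limitations and Future Work.** The lower bounds are worst-case constructions with many tasks, and we have not optimized their constants. The $\log\log k$ transition is asymptotic. Three questions remain open: its leading constant, which lies between one and two; the exact power of $1-r/k$ in Theorem 11; and the analogous thresholds for $r$-wise uniform permutations.

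## References

- R. Aguech, E. Moulines, P. Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.*, 2000.
- A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
- F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- M. Braverman. Polylogarithmic independence fools $AC^0$ circuits. *J. ACM*, 2010.
- M. Dereziński, X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026a.
- M. Dereziński, X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026b.
- G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veličković. Efficient approximation of product distributions. *Random Structures & Algorithms*, 1998.
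- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, D. Soudry. Continual learning in linear classification on separable data. *ICML*, 2023.
- I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry, N. Srebro. From continual learning to SGD and back: Better rates for continual linear models. arXiv:2504.04579, 2025.
- P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. *FOCS*, 2015.
- W. Hoza, E. Pyne, S. Vadhan. Pseudorandom generators for unbounded-width permutation branching programs. *ITCS*, 2021.
- A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.*, 1974.
- T. Kesselheim, R. Kleinberg, R. Niazadeh. Secretary problems with non-uniform arrival order. *STOC*, 2015.
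- R. Levinstein et al. Optimal rates in continual linear regression via increasing regularization. *NeurIPS*, 2025.
- M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- W. Swartworth et al. Nearly optimal bounds for cyclic forgetting. *NeurIPS*, 2023.
- M. Tsipory et al. Are greedy task orderings better than random in continual linear regression? arXiv:2510.19941, 2025.

## Appendix A: Related Work

**Task Orderings.** Beyond uniform sampling, forgetting has been analyzed under cyclic orderings (Evron et al., 2022; Swartworth et al., 2023) and greedy orderings (Tsipory et al., 2025). The adversarial example of Evron et al. (2022) uses the classical fact that many small projections can rotate a vector with little loss of norm. Our reservoir coordinate in App. D uses the same effect. The new difficulty is that a single task, or a small group of tasks, reveals nothing about the position in the stream.

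**Last-Iterate Analysis.** Separating the mean contraction from a fluctuation term controlled by $\mathbb EA_t^2\preceq M_t$ is also central to Dereziński and Dong (2026a). Our additions are the damped levels in (2) and their pointwise error bound. The deletion of a block of updates and the displacement estimate in App. E.2 follow Schliserman and Koren (2026).

**Limited Independence.** Controlling a function by low-degree polynomials is the standard way to show that limited independence suffices (Bazzi, 2009; Braverman, 2010). Scalar products were studied by Even et al. (1998) and Gopalan et al. (2015). For products of indicators, $r$-wise independence gives error $2^{-\Omega(r)}$ regardless of the length. Theorem 6 shows that this length-free behavior fails for noncommuting projections. Hoza et al. (2021) obtain dimension-free pseudorandomness for permutation branching programs, using an expander-based generator. Kesselheim et al. (2015) ask a question similar in spirit to ours for the secretary problem.

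## Appendix B: Proofs of the Upper Bounds (Sections 4.1 and 5)

**Proof of Lemma 9.** By (2), $-\gamma_jM_tu^j_{t-1}+\xi_t^{j+1}=-\gamma_jA_tu^j_{t-1}$. Summing over the levels gives
$$p_t=(I-A_t)p_{t-1}+A_tq_{t-1}-\xi^n_t.$$
Since $p_0=z_0$, we can write $p_t-z_t=e_t+e'_t$, where $e_0=e_0'=0$ and
$$e_t=(I-A_t)e_{t-1}+A_tq_{t-1},\qquad e_t'=(I-A_t)e'_{t-1}-\xi_t^n.$$
Convexity of the square, applied in an eigenbasis of $A_t$, gives
$$\|e_t\|^2\le e_{t-1}^\top(I-A_t)e_{t-1}+q_{t-1}^\top A_tq_{t-1}\le\|e_{t-1}\|^2+q_{t-1}^\top A_tq_{t-1}.$$
Also, $\|e_k'\|\le\sum_t\|\xi_t^n\|\le(k\sum_t\|\xi_t^n\|^2)^{1/2}$. The triangle inequality completes the proof. ∎

**Proof of Lemma 10.** All expectations here are under the product law. Given $\tau_1,\dots,\tau_{t-1}$, the vector $\xi_t^j$ has mean zero. Writing $u=u^j_{t-1}$, we get
$$\mathbb E\|u_t^j\|^2=\mathbb E\|u\|^2-\gamma_j\,\mathbb E\,u^\top(2M_t-\gamma_jM_t^2)u+\mathbb E\|\xi_t^j\|^2.$$
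Summing over $t$,
$$\gamma_j\sum_t\mathbb E\,(u^j_{t-1})^\top(2M_t-\gamma_jM_t^2)u^j_{t-1}\le f_j.\tag{3}$$
Since $A_t^2\preceq A_t$,
$$\mathbb E(M_t-A_t)^2\preceq M_t-M_t^2\preceq\tfrac12(2M_t-\gamma_jM_t^2).$$
Together with (3), this gives $f_{j+1}\le\gamma_jf_j/2$.

Next, $\mathbb E\,u^i_t(u^j_t)^\top=0$ for $i\ne j$, by induction on $t$. To see this, expand both factors using (2). The mixed terms have conditional mean zero. The remaining terms are linear in $\mathbb E\,u_{t-1}^i(u_{t-1}^j)^\top$ and, when $i,j\ge1$, in $\mathbb E\,u_{t-1}^{i-1}(u_{t-1}^{j-1})^\top$. Consequently,
$$\sum_t\mathbb E\,q_{t-1}^\top A_tq_{t-1}=\sum_{j<n}(1-\gamma_j)^2\sum_t\mathbb E\,(u^j_{t-1})^\top M_tu^j_{t-1}.$$
Because $M_t\preceq2M_t-\gamma_jM_t^2$, (3) bounds the inner sum by $f_j/\gamma_j$. ∎

**Proof of Theorem 8.** Let $n=\lceil r/2\rceil$, $b=\lceil\log\log k\rceil\ge1$ and $a=n-b$. If $a<0$, then $2^{-r/2}\log k\ge1$ and the claim is trivial. Otherwise choose
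$$\gamma_j=1\quad(j<a),\qquad \gamma_{a+i}=2^{-2^i}\quad(0\le i<b).$$
Lemma 10 gives $f_{a+i}\le2^{1-a-i-2^i}$ for $0\le i\le b$. Hence
$$\sum_{j<n}\frac{(1-\gamma_j)^2}{\gamma_j}f_j\le\sum_{i\ge0}2^{1-a-i}=4\cdot2^{-a},\qquad kf_n\le2^{-a}.$$

The functions $q_{t-1}^\top A_tq_{t-1}$ and $\|\xi_t^n\|^2$ are sums of terms that depend on $\tau_t$ and at most $2(n-1)$ other entries. Their degree is at most $2n-1\le r$, so their expectations are the same under both laws. By Lemma 9 and Minkowski's inequality, under either law,
$$\mathbb E\|z_k-p_k\|^2\le9\cdot2^{-a}\le18\cdot2^{-r/2}\log k.$$

The function $p_k^\top Bp_k$ also has degree at most $2n-1$, so it has the same expectation under both laws. Finally, $v\mapsto(\mathbb E\,v^\top Bv)^{1/2}$ is a seminorm bounded by $(\mathbb E\|v\|^2)^{1/2}$. Applying its triangle inequality once under each law proves the theorem. ∎

**Proof of Theorem 5.** Assume $w_\star\ne0$, since otherwise all losses vanish. Apply Theorem 8 with $A_t=X_{\tau_t}^+X_{\tau_t}$ and $z_t=(w_t-w_\star)/\|w_\star\|$. Take
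$$B=\frac1{kR^2}\sum_tX_{\tau_t}^\top X_{\tau_t}\qquad\text{or}\qquad B=\frac1{TR^2}\sum_mX_m^\top X_m.$$
Then $\frac12\|w_\star\|^2R^2\,z_k^\top Bz_k$ is the forgetting or the loss, respectively. Theorem 8 gives
$$\mathbb E\,z_k^\top Bz_k\le2\,\mathbb E_\otimes z_k^\top Bz_k+144\cdot2^{-r/2}\log k,$$
and Fact 4 bounds the first term. ∎

## Appendix C: Orderings with Small Overlaps

Call $\mathcal G\subseteq[T]^k$ *$\nu$-separated* if no member repeats a task, and any two distinct members have at most $\nu$ tasks in common, regardless of their positions.

**Lemma C.1.** Let $r\le k-2$. There is an $r$-wise independent ordering that belongs to a $\nu$-separated family with probability at least $1/2$. One may take either

1. $\nu=r+1$ and $k\le T\le8k^{2r+2}$, or
2. $\nu=5r$ and $k\le T\le8k^4$.

**Proof.** Let $T$ be a prime in $[4k^{2r+2},8k^{2r+2}]$ in case 1, and in $[4k^4,8k^4]$ in case 2. Identify the tasks with $\mathbb F_T$. For an offset $c\in\mathbb F_T^k$ and a polynomial $g$ of degree less than $r$, put
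$$\sigma^g_t=g(t)+c_t.$$
For each fixed $c$, a uniform $g$ gives an $r$-wise independent ordering (Joffe, 1974).

We will declare some polynomials *bad*, and show that each fixed $g$ is bad with probability at most $1/2$ when $c$ is uniform. Some $c$ then leaves at least half of the polynomials good, and their sequences form $\mathcal G$. First, $g$ is bad if $\sigma^g$ repeats a task. This has probability at most $k^2/T\le1/4$.

*Case 1.* Also call $g$ bad if $\sigma^g_{t_i}=\sigma^{g'}_{s_i}$ for $0\le i\le r$, for some $g'$ and some tuples $(t_i)$ and $(s_i)$ that enumerate two different $(r+1)$-subsets of $[k]$.

Fix the tuples and let $\lambda_i=\prod_{j\ne i}(s_i-s_j)^{-1}\neq0$. Every $g'$ of degree less than $r$ satisfies $\sum_i\lambda_ig'(s_i)=0$. The event therefore implies
$$\sum_i\lambda_i\big(g(t_i)+c_{t_i}-c_{s_i}\big)=0.$$
Some $t_i$ is not among the $s_j$, so this has probability $1/T$. A union bound over the tuples gives at most $k^{2r+2}/T\le1/4$.

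Suppose two good polynomials $g\ne g'$ have $r+2$ common tasks, with $\sigma^g_t=\sigma^{g'}_{\pi(t)}$. They agree at fewer than $r$ points, so $\pi(t)\ne t$ for some $t$. Choose $r+1$ of the matched times, including $t$ and excluding $\pi(t)$. This set differs from its image under $\pi$, so $g$ is bad, a contradiction.

*Case 2.* Instead, also call $g$ bad if, for some $g'$, the equations $\sigma^g_t=\sigma^{g'}_s$ hold along $2r$ directed edges $(t,s)$ that form a forest on $[k]$. The forms $c_t-c_s$ along a forest are linearly independent. The probability of this event is thus at most $T^rk^{4r}T^{-2r}\le1/4$.

If two good polynomials have more than $5r$ common tasks, at least $4r$ of the matches satisfy $\pi(t)\ne t$. These matches form disjoint paths and cycles. Removing one edge from each cycle leaves a forest with at least $2r$ edges, again a contradiction. ∎

We use case 1 for the stated bounds. Using case 2 in the same proofs shows that $T=O(k^4)$ tasks already allow constant forgetting. This holds for $r\le\frac15\log\log k-1$ in regression and for $r\le k/10$ in classification.

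## Appendix D: Proof of the Regression Lower Bound (Section 4.2)

A *word* is a tuple of distinct tasks.

### D.1 Crossing $\log\log k$ Levels with Little Loss

**Proposition D.1.** Let $\mathcal G\subseteq[T]^k$ be $\nu$-separated, where $0\le\nu\le\log\log k-5$. There are orthogonal projections $P_1,\dots,P_T$ and a unit vector $z_0$ such that
$$\|(I-P_m)P_{\sigma_k}\cdots P_{\sigma_1}z_0\|\ge\tfrac14\qquad\text{for all }\sigma\in\mathcal G\text{ and }m\ne\sigma_k.$$

**Proof.** We build a trajectory indexed by times, and then relabel it by the tasks of each $\sigma$.

*Step 1: Parameters.* The hypothesis implies $k\ge2^{32}$ and $2^{2^{\nu+4}}\le\sqrt k$. Let $K=\lceil k/2\rceil$ and $\ell=\lceil\sqrt k\rceil$, so that $\nu\le\ell$ and $K+2\nu\ell\le k-1$. Set $\ell_0=K$ and $\ell_j=\ell$ for $j\ge1$. Define
$$\beta_j=2^{2^{j+4}-5},\qquad \Phi_j=2^{-j-11}\beta_j,\qquad \theta_j=\sqrt{\beta_j/\ell_j}.$$
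Direct calculation gives
$$\Phi_0=1,\quad \Phi_{j+1}=16\beta_j\Phi_j,\quad \sum_{j\le\nu}\frac{\Phi_j}{\beta_j}\le2^{-10},\quad \sum_{j\le\nu}\Phi_j\le2^{-15}\sqrt k.\tag{4}$$

*Step 2: Amplitudes.* A *node* is a tuple $S$ of at most $\nu$ distinct times from $[k-1]$. Its level is its length $|S|$. Step $t$ is the transition from time $t-1$ to time $t$, and it is *free* for $S$ if $t\notin S$.

We define amplitudes $\psi_t(S)$ for $0\le t\le k-1$ by induction on the level. For the root, let $\psi_t(\varnothing)=(1-t/K)_+$. For a node $(S,s)$ with $|S|=j$, put
$$\omega=\theta_j\psi_s(S),\qquad \alpha=\omega+\frac{\psi_s(S)-\psi_{s-1}(S)}{\theta_j},$$
and
$$\psi_t(S,s)=\begin{cases}\alpha\,(1-N_t/\ell)_+,&t<s,\\ \omega\,(1-N_t/\ell)_+,&t\ge s.\end{cases}$$
Here $N_t$ counts the steps $u$ that are free for $(S,s)$ and satisfy $t<u<s$ in the first case, or $s<u\le t$ in the second. Thus the amplitude ramps to $\alpha$, jumps to $\omega$ at step $s$, and ramps back to zero.

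At step $t$, the nodes split into three classes.

- **(a)** Pairs $\{S,(S,t)\}$ with $|S|=j<\nu$ and $t\notin S$. On such a pair, $\psi_t$ is a multiple of $(1,\theta_j)$. The difference $\psi_{t-1}-\psi_t$ is a multiple of $(-1,1/\theta_j)$, which is orthogonal to $(1,\theta_j)$.
- **(b)** Nodes containing $t$ in a position other than the last. Their amplitudes do not change.
- **(c)** Nodes of level $\nu$ that do not contain $t$.

*Step 3: Size estimates.* Let $a_0=1$ and $a_{j+1}=2\theta_ja_j$. By induction, amplitudes at level $j$ are at most $a_j$ in absolute value, and change by at most $a_j/\ell_j$ in a free step. Indeed,
$$|\alpha|,|\omega|\le\theta_ja_j+\frac{a_j}{\ell_j\theta_j}=\theta_ja_j\Big(1+\frac1{\beta_j}\Big)\le a_{j+1}.$$

Call a node *active* at step $t$ if its amplitude is nonzero at time $t-1$ or $t$. If $(S,s)$ is active at step $t$, then $|t-s|\le\ell+\nu-1<2\ell$, and $S$ is active at step $s$. Hence at most $(4\ell)^j$ nodes of level $j$ are active at any step. The root is active only at steps $t\le K$, so the same observation gives $\psi_{k-1}=0$.

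By (4) and induction, $(4\ell)^ja_j^2=\ell_j\Phi_j/K$. This yields three bounds. First,
$$\sum_{S\ne\varnothing}\psi_t(S)^2\le\frac\ell K\sum_{j\le\nu}\Phi_j\le2^{-13}.\tag{5}$$
Second, the jump of $(S,t)$ has the size of the change of $S$ divided by $\theta_{|S|}$. Adding free changes and jumps gives
$$\|\psi_t-\psi_{t-1}\|^2\le\frac1K\Big(\sum_{j\le\nu}\frac{\Phi_j}{\ell_j}+\sum_{j<\nu}\frac{\Phi_j}{\beta_j}\Big)\le\frac{2^{-8}}k.\tag{6}$$
Third, only class (c) contributes to $\delta_t:=\langle\psi_{t-1}-\psi_t,\psi_t\rangle$, so
$$|\delta_t|\le\frac{\Phi_\nu}K\le\frac{2^{-14}}{\sqrt k}.\tag{7}$$

*Step 4: The reservoir.* We add one scalar coordinate that makes each step orthogonal to its endpoint. Set $\rho_0=1/5$ and
$$\rho_t=\tfrac12\Big(\rho_{t-1}+\sqrt{\rho_{t-1}^2+4\delta_t}\Big),\qquad\text{so that}\qquad \delta_t+(\rho_{t-1}-\rho_t)\rho_t=0.\tag{8}$$

We claim that $\rho_t$ is well defined and at least $1/6$ for all $t\le k-1$. Suppose this holds before time $t$. By (7), the square root is real and $\rho_t\ge1/12$. Hence
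$$|\rho_s-\rho_{s-1}|=|\delta_s|/\rho_s\le2^{-10}/\sqrt k\qquad\text{for all }s\le t.$$
By (8), the Pythagorean theorem applies to each step of $(\psi,\rho)$. Using (6) and $\|\psi_0\|\ge1$,
$$\|\psi_t\|^2+\rho_t^2\ge1+\tfrac1{25}-2^{-8}-2^{-20}>1.036.$$
By (5), $\|\psi_t\|^2\le1+2^{-13}$. Thus $\rho_t^2>1/36$, which closes the induction. Since $\psi_{k-1}=0$, the same inequality gives $\rho_{k-1}\ge1$.

*Step 5: Relabeling.* Take orthonormal vectors $e_W$, one for each word of length at most $\nu$, and two further orthonormal vectors $v_\sigma,v'_\sigma$ for each $\sigma\in\mathcal G$. For $S=(t_1,\dots,t_j)$, let $\sigma(S)=(\sigma_{t_1},\dots,\sigma_{t_j})$. This map is injective because $\sigma$ has no repeated task. Define
$$z_t^\sigma=\sum_S\psi_t(S)\,e_{\sigma(S)}+\rho_tv_\sigma\quad(t<k),\qquad z_k^\sigma=\frac{\rho_{k-1}}2(v_\sigma+v'_\sigma).$$

We verify (1). Let $\sigma_t=\sigma'_{t'}=m$.

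If $\sigma=\sigma'$, then $t=t'$. For $t<k$, condition (1) is (8). For $t=k$, it follows from $z_{k-1}^\sigma=\rho_{k-1}v_\sigma$.

Now let $\sigma\ne\sigma'$. Only the word coordinates can contribute to the inner product. If $t=k$ or $t'=k$, one of the two vectors vanishes on all of them. Otherwise, split the words as in Step 2.

- Consider a pair $\{W,(W,m)\}$ with $|W|=j<\nu$ and $m\notin W$. On it, $z^{\sigma'}_{t'}$ is a possibly zero multiple of $(1,\theta_j)$, and $z^\sigma_{t-1}-z^\sigma_t$ is orthogonal to $(1,\theta_j)$. Here we use that $\theta_j$ depends only on the level.
- On words containing $m$ before the last position, $z^\sigma_{t-1}-z^\sigma_t$ vanishes.
- A word of length $\nu$ that avoids $m$ cannot be used by both sequences. Together with $m$, it would give them $\nu+1$ common tasks.

This proves (1).

*Step 6: Conclusion.* Take the projections of Reduction 2 and let $z_0=e_\varnothing$. By (5),
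$$\|z_0-z_0^\sigma\|^2\le\tfrac1{25}+2^{-13}<\tfrac1{16}.$$
So $z_k=P_{\sigma_k}\cdots P_{\sigma_1}z_0$ lies within $1/4$ of $z_k^\sigma$.

The only prescribed vector with a component along $v'_\sigma$ is $z_k^\sigma$. For $m\ne\sigma_k$, the range of $P_m$ is therefore orthogonal to $v'_\sigma$, and
$$\|(I-P_m)z_k\|\ge\langle z_k,v'_\sigma\rangle\ge\tfrac12\rho_{k-1}-\tfrac14\ge\tfrac14.\qquad∎$$

### D.2 Paying for the Remaining Levels

**Lemma D.2.** Let $\mathcal G\subseteq[T]^k$ be $\nu$-separated. Let $1\le a\le\nu$ be an integer with $\nu-a\le\log\log(k-a)-5$. There are orthogonal projections and a unit vector $z_0$ such that
$$\|(I-P_m)P_{\sigma_k}\cdots P_{\sigma_1}z_0\|\ge2^{-a}/4\qquad\text{for all }\sigma\in\mathcal G\text{ and }m\notin\{\sigma_a,\sigma_k\}.$$

**Proof.** Fix a word $W$ of length $a$. The continuations of $W$ in $\mathcal G$ form a $(\nu-a)$-separated family of length $k-a$, possibly empty. Proposition D.1 supplies a space $H_W$, projections $P_m^W$ and a unit starting vector $e_W\in H_W$.

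Take the orthogonal sum of these spaces, together with one coordinate $e_U$ for each word $U$ of length less than $a$. Define $P_m$ on mutually orthogonal pieces:

- On each plane ${\rm span}\{e_U,e_{(U,m)}\}$ with $|U|<a$ and $m\notin U$, it projects onto the line through $e_U+e_{(U,m)}$.
- On each $H_W$ such that $W$ does not end in $m$, it acts as $P_m^W$.
- On the orthogonal complement of these pieces, it is the identity.

Start from $z_0=e_\varnothing$ and follow $\sigma\in\mathcal G$. After $t\le a$ steps, the iterate is a combination of the vectors $e_U$ with $|U|\le t$, and the coefficient of $e_{(\sigma_1,\dots,\sigma_t)}$ is $2^{-t}$. At time $a$, its component in $H_W$ for $W=(\sigma_1,\dots,\sigma_a)$ is thus $2^{-a}e_W$.

Every task $m\neq\sigma_a$ acts on this component as $P^W_m$, and this includes all later tasks of $\sigma$. Proposition D.1 now gives the claim. ∎

### D.3 Proof of Theorem 6

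We first recall the $1/k$ bound, using the two-task example of Evron et al. (2022) under an i.i.d. ordering. Let $P_1,P_2$ project onto two lines in the plane at an angle $\varphi$ with $\sin^2\varphi=1/k$. Let $z_0$ be a unit vector on one of them. Then $\|z_k\|^2\ge(1-1/k)^k\ge1/4$, so the task other than $\tau_k$ has loss at least $1/(8k)$. Both expectations are at least $1/(32k)$.

For a small enough $c$, this proves the main claim when $k<2^{64}$ or $r>2\log k$. Otherwise, take the ordering from case 1 of Lemma C.1, with $\nu=r+1$, and let
$$a=\max\{0,\ \nu-\lfloor\log\log k\rfloor+6\}.$$
Then $a\le\nu\le k/2$ and $\nu-a\le\log\log k-6\le\log\log(k-a)-5$.

Apply Lemma D.2, or Proposition D.1 if $a=0$, followed by Reduction 1. With probability at least $1/2$, the ordering has no repeated task and all but two of the tasks have loss at least $4^{-a}/32$ at $w_k$. Since $T\ge k$, both expectations are at least
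$$\frac{4^{-a}}{64}\Big(1-\frac2k\Big),\qquad\text{where}\quad 2^{-a}\ge\min\{1,\ 2^{-r-8}\log k\}.$$
Taking the better of the two constructions proves the main claim.

If $r\le\log\log k-6$, Proposition D.1 applies directly with $\nu=r+1$. It gives $(1-1/k)/64\ge1/65$. ∎

## Appendix E: Proofs for Classification (Section 6)

### E.1 The Lower Bound

Let $r\le k-4$. Take the ordering and the family $\mathcal G$ from case 1 of Lemma C.1, with $\nu=r+1$. Set
$$\theta=k^{-1/2},\qquad g_t=(1+1/k)^{-t},\qquad \kappa=1-g_\nu+2\theta\le2.$$
Note that $\theta^2\sum_{s=1}^tg_s=1-g_t$, and that $g_t\ge1/e$ for $t\le k$.

**Colors.** Give each task a color $\chi(m)\in\{1,2\}$. Under a uniformly random coloring, each $\sigma\in\mathcal G$ has on average $(k-1)/2$ tasks whose color differs from that of $\sigma_k$. Fix a coloring for which this count is at least $(k-1)/2$ in expectation, conditionally on $\tau\in\mathcal G$.

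**Tasks.** Use orthonormal vectors $\mathbf a,\mathbf b,\mathbf p_1,\mathbf p_2$ and $e_m$ for $m\in[T]$. For $\sigma\in\mathcal G$, let
$$n_\sigma=\kappa\mathbf b-\theta\sum_{t<k}e_{\sigma_t}-\mathbf p_{3-\chi(\sigma_k)},\qquad\text{so that }\|n_\sigma\|^2\le6.$$
Task $m$ consists of the following constraints:

1. $\langle\theta\mathbf a+e_m,w\rangle\ge\theta$.
2. $\langle\mathbf b,w\rangle\ge1$.
3. $\langle\mathbf p_{\chi(m)},w\rangle\ge\theta$.
4. $\langle n_\sigma,w\rangle\ge\theta$ for every $\sigma\in\mathcal G$ with $\sigma_k=m$.

Dividing each constraint by its right-hand side turns it into an example with label $+1$, and $R^2\le6k$. The vector $\mathbf a+\mathbf b+\theta(\mathbf p_1+\mathbf p_2)$ satisfies every constraint, so $\|w_\star\|^2\le3$.

**The first $k-1$ steps.** Suppose $\tau=\sigma\in\mathcal G$. Let $\hat w_t$ be the iterates obtained when the constraints of type 4 are ignored. The other three normals of a task are mutually orthogonal, so induction gives, for $t\ge1$,
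$$\hat w_t=(1-g_t)\mathbf a+\mathbf b+\theta\sum_{s\le t}g_se_{\sigma_s}+\theta\sum_{i\in\{\chi(\sigma_1),\dots,\chi(\sigma_t)\}}\mathbf p_i.$$
Any other $\sigma'\in\mathcal G$ shares at most $\nu$ tasks with $\sigma$, and $g_s$ is decreasing. Therefore
$$\langle n_{\sigma'},\hat w_t\rangle\ge\kappa-(1-g_\nu)-\theta=\theta\qquad(1\le t\le k).\tag{9}$$
The constraint with normal $n_\sigma$ itself appears only in the last task. Hence $w_t=\hat w_t$ for all $t<k$.

**The last step.** Let $i=3-\chi(\sigma_k)$, and suppose that some earlier task has color $i$. Then $w_{k-1}$ violates the constraint of $n_\sigma$ by
$$V=\theta-\langle n_\sigma,w_{k-1}\rangle=g_\nu-g_{k-1}\ge\frac{k-1-\nu}{ek}.$$
The vector $n_\sigma$ and the normals of constraints 1 and 3 of the last task are mutually orthogonal. The projection of $w_{k-1}$ onto these three half-spaces is therefore
$$\hat w_k+\lambda n_\sigma,\qquad \lambda=V/\|n_\sigma\|^2\ge V/6.$$
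This point satisfies constraint 2. It satisfies the remaining constraints of type 4 by (9) and $\langle n_\sigma,n_{\sigma'}\rangle\ge0$. So it equals $w_k$.

Every task of color $i$ contains the example $\mathbf p_i/\theta$, whose margin at $w_k$ is $1-\lambda\sqrt k$. Each such task has loss at least $k\lambda^2/2\ge kV^2/72$. By the choice of coloring,
$$\frac{\mathbb EF_\tau(k)}{\|w_\star\|^2R^2}\ge\frac12\cdot\frac{k-1}{2k}\cdot\frac{kV^2}{72}\cdot\frac1{18k}.$$
Since $r\le k-4$, we have $V\ge(k-r-2)/(ek)\ge(1-r/k)/(2e)$, which proves the lower bound.

Finally, if $k-r-2\ge17\sqrt k>6e\sqrt k$, then $\lambda\sqrt k>1$ and the margin is negative. ∎

### E.2 The Upper Bound

Let $D=\|w_\star\|$ and $n=k-r$. Projections do not increase the distance to $w_\star$, so ${\rm dist}(w_k,\mathcal C_m)\le D$ for all $m$. The claim is thus trivial if $n\ge k/8$, and we assume $n<k/8$. Write
$$h(w)=\frac1T\sum_m{\rm dist}^2(w,\mathcal C_m).$$

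**A time with small loss.** The projection inequality gives $\sum_t\|w_{t+1}-w_t\|^2\le D^2$. The first $r$ tasks are i.i.d., so $\mathbb E\|w_{t+1}-w_t\|^2=\mathbb Eh(w_t)$ for $t<r$. Hence some deterministic $s\in\{0,\dots,\lfloor k/2\rfloor\}$ satisfies $\mathbb Eh(w_s)\le2D^2/k$.

**A block with small displacement.** Let $\Pi$ be the projection onto a closed convex set $\mathcal C$. For any $x$ and $u$, write $\Delta=x-\Pi x$. Since $\langle\Delta,\Pi x-\Pi u\rangle\ge0$,
$$\|\Pi x-u\|^2\le\|x-u\|^2-\|\Delta\|^2+2\|\Delta\|\,{\rm dist}(u,\mathcal C)\le\|x-u\|^2+{\rm dist}^2(u,\mathcal C).$$
Apply this with $u=w_s$ at steps $s+1,\dots,s+n$. Because $s+n\le r$, these tasks are independent of $w_s$. Thus
$$\mathbb E\|w_{s+n}-w_s\|^2\le n\,\mathbb Eh(w_s)\le\frac{2nD^2}k.$$

**Deleting the block.** Let $w'$ be the final iterate when steps $s+1,\dots,s+n$ are deleted. Exactly $r$ tasks remain, so $w'$ is the output of an i.i.d. run. By non-expansiveness, $\|w_k-w'\|\le\|w_{s+n}-w_s\|$. Bounding each deleted term by $D^2$, we get
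$$\frac1{2k}\sum_{t=1}^k{\rm dist}^2(w_k,\mathcal C_{\tau_t})\le\frac{nD^2}{2k}+\|w_k-w'\|^2+\frac1k\sum_{t\ \rm kept}{\rm dist}^2(w',\mathcal C_{\tau_t}).$$
Taking expectations and applying Fact 4 to the shortened run gives
$$\mathbb EF_\tau(k)\le R^2D^2\Big(\frac{5(k-r)}{2k}+\frac{2C_0\log^3k}k\Big).\qquad∎$$
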